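# A Short Convergence Proof for Distributionally Robust Federated Averaging with Multi-Source Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** BiDRO-FedAvg is a federated algorithm that guards against errors in both the client distributions and their mixture. Liu, Li, You and Cherukuri proved that its expected primal–dual gap is $\mathcal O(T^{-3/8}+\epsilon)$ after $T$ iterations with inner accuracy $\epsilon$. Their proof follows a virtual average of the local models through six lemmas. We give a self-contained proof of about one page for the same algorithm, output and parameters. It compares every function value arising in a communication round with the value at the model broadcast at the start of that round. The rest is the basic inequality for a projected gradient step. The argument uses no smoothness, gradient dissimilarity or uniqueness of the inner maximizer, and its leading term is sharp.

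## 1 Introduction

In federated learning, clients keep their data and exchange model updates with a server [2]. When the clients differ, one may train against the worst mixture of their losses [3, 4]. When their samples are small, one may also replace each loss by a Wasserstein-penalized worst case [5]. The algorithm BiDRO-FedAvg of Liu, Li, You and Cherukuri [1] does both. Its analysis must handle several local steps per round, a random batch of clients, and an inner maximization that is solved only approximately.

To handle local steps, the analysis of distributionally robust federated averaging (DRFA) [4] tracks the average of the local models at every iteration. It bounds their spread around this virtual average using smoothness and a gradient-dissimilarity constant. The proof in [1, Appendix C] follows this plan and treats the inner maximization through Danskin's theorem and bounds on gradient errors. However, averaging does not commute with projection, and the virtual average depends on the sampled clients. Both effects create error terms, and the resulting proof has six lemmas and fourteen auxiliary sequences. To our knowledge, it is the only earlier proof of the theorem. The conference version [6] has one local step and full participation, and the refined DRFA bounds in [7] concern nonconvex losses.

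Older work on subgradient methods suggests a shorter route. Nedić and Bertsekas [8] analyze a cycle of incremental steps by comparing each intermediate point with the start of the cycle. In federated minimization, drift is measured from the server model in [9], and projected local steps on nonsmooth convex losses are analyzed in [10]. For minimax problems, it is standard to add the two players' regret bounds [11, 12], as is done for group-robust learning in [13]. It is also classical that an approximate inner maximizer yields an approximate subgradient [14]. None of these devices is ours.

This paper combines them into a short proof of the convergence theorem of [1]. Table 1 compares the analyses. The contributions are the following.

1. We prove the theorem from one elementary lemma, which treats local drift and inner inexactness together.
2. The proof uses only part of the original hypotheses and gives an explicit bound for all step sizes and communication intervals.
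3. The bound has a sharp leading term for the parameters of [1], and it improves the communication trade-off stated there.

**Table 1.** Ingredients of the convergence analyses for convex losses.

| Analysis | Allows inexact inner maximization | Uses smoothness | Uses gradient dissimilarity | Sequence tracked |
|---|---|---|---|---|
| DRFA [4] | not applicable | yes | yes | virtual average, every iteration |
| Liu et al. [1] | yes | yes | yes | virtual average, every iteration |
| This paper | yes | no | no | server model, once per round |

A bound on the distance to the broadcast model already appears in [1], where it controls one remainder in the one-step primal estimate. Our observation is that this bound, applied to function values throughout, makes the consensus and variance estimates unnecessary.

**Notations:** We write $[n]=\{1,\dots,n\}$. The probability simplex in $\mathbb R^n$ is $\Delta_{n-1}$, and its vertices are $e_1,\dots,e_n$. Norms, distances and the projection $\mathrm{Proj}$ are Euclidean.

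## 2 Problem statement

We recall the problem and the algorithm from [1, Section 4], indexing local steps within each round.

### 2.1 Problem formulation

Client $i\in[n]$ holds an empirical distribution $\widehat{\mathbb P}_i$ on $\Xi\subseteq\mathbb R^m$ and a penalty $\rho_i>0$. Models lie in $\mathcal X\subseteq\mathbb R^d$. Given a loss $\ell$ and a transport cost $c$, put

$$
\phi_i(x,\zeta,\xi):=\ell(x,\xi)-\rho_i c(\zeta,\xi),\qquad
f_i(x,\zeta):=\max_{\xi\in\Xi}\phi_i(x,\zeta,\xi),\qquad
F_i(x):=\mathbb E_{\zeta\sim\widehat{\mathbb P}_i}f_i(x,\zeta).
$$

The problem is

$$
\min_{x\in\mathcal X}\ \max_{\alpha\in\Delta_{n-1}}F(x,\alpha),\qquad F(x,\alpha):=\sum_{i=1}^n\alpha_iF_i(x). \tag{1}
$$

An *$\epsilon$-approximate maximizer* of $\phi_i(x,\zeta,\cdot)$ is a point of $\Xi$ within distance $\epsilon$ of an exact maximizer.

### 2.2 Algorithm

The algorithm runs for $S$ rounds of $\tau$ local steps, so that $T=S\tau$. Every draw is fresh: it has the stated law conditionally on all earlier events.

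**Algorithm 1 (BiDRO-FedAvg [1]).** The inputs are $x^0\in\mathcal X$, $\alpha^0\in\Delta_{n-1}$, a batch size $q\in[n]$ and step sizes $\eta_x,\eta_\alpha>0$. Round $s=0,\dots,S-1$ has four stages.

1. *Sampling.* Draw clients $i_1,\dots,i_q$ independently from $\alpha^s$. Draw $k'$ uniformly from $\{0,\dots,\tau-1\}$.

2. *Local runs.* For each $r\in[q]$, set $y_r^0=x^s$. For $k=0,\dots,\tau-1$, draw $\zeta_r^k\sim\widehat{\mathbb P}_{i_r}$, find an $\epsilon$-approximate maximizer $z_r^k$ of $\phi_{i_r}(y_r^k,\zeta_r^k,\cdot)$, and set
$$y_r^{k+1}=\mathrm{Proj}_{\mathcal X}\big(y_r^k-\eta_x\nabla_x\ell(y_r^k,z_r^k)\big).$$

3. *Aggregation.* Form the next model $x^{s+1}=\frac1q\sum_r y_r^\tau$ and the snapshot $w=\frac1q\sum_r y_r^{k'}$.

4. *Weight update.* Draw a uniform $q$-element subset $\mathcal U\subseteq[n]$. For each $i\in\mathcal U$, draw $\zeta_i'\sim\widehat{\mathbb P}_i$ and find an $\epsilon$-approximate maximizer $z_i'$ of $\phi_i(w,\zeta_i',\cdot)$. Set
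$$v=\frac nq\sum_{i\in\mathcal U}\phi_i(w,\zeta_i',z_i')\,e_i,\qquad \alpha^{s+1}=\mathrm{Proj}_{\Delta_{n-1}}(\alpha^s+\tau\eta_\alpha v).$$

Let $\bar y^s=\frac1{q\tau}\sum_{r=1}^q\sum_{k=0}^{\tau-1}y_r^k$ be the mean of the local models of round $s$. The output is

$$
\hat x_T=\frac1S\sum_{s=0}^{S-1}\bar y^s,\qquad \hat\alpha_T=\frac1S\sum_{s=0}^{S-1}\alpha^s .
$$

## 3 Convergence analysis

We work under the following conditions.

**Assumption 1.**

- (i) The set $\mathcal X$ is nonempty, convex and compact, with diameter at most $D$. The set $\Xi$ is nonempty and compact. The functions $\ell$ and $c$ are continuous on $\mathcal X\times\Xi$ and $\Xi\times\Xi$.
- (ii) Each $\ell(\cdot,\xi)$ is convex and differentiable, and $\|\nabla_x\ell\|\le M$ on $\mathcal X\times\Xi$.
- (iii) For $x\in\mathcal X$ and $\zeta\in\Xi$, the functions $\ell(x,\cdot)$ and $c(\zeta,\cdot)$ are Lipschitz with constants $L_\xi^\ell$ and $L_\xi^c$.

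All of these are assumed in [1, Section 5]. That paper further requires that $\Xi$ be convex, that $\nabla_x\ell$ be Lipschitz in $\xi$, that $c(\zeta,\cdot)$ be nonnegative and strongly convex, that $\phi_i$ be strictly concave in $\xi$, and that each $F_i$ be $L_x^G$-smooth. We use none of these further conditions.

Define the finite constants

$$
B:=\max_{i\in[n]}\ \max_{\mathcal X\times\Xi\times\Xi}|\phi_i|,\qquad K:=L_\xi^\ell+L_\xi^c\max_{i\in[n]}\rho_i .
$$

As in [1], accuracy for problem (1) is measured by

$$
\operatorname{Gap}(\hat x_T,\hat\alpha_T):=\max_{\alpha\in\Delta_{n-1}}\mathbb E F(\hat x_T,\alpha)-\min_{x\in\mathcal X}\mathbb E F(x,\hat\alpha_T).
$$

**Theorem 1 (Convergence of BiDRO-FedAvg).** *Under Assumption 1, for every choice of its parameters, Algorithm 1 satisfies*

$$
\operatorname{Gap}(\hat x_T,\hat\alpha_T)\le\frac{D^2}{2\eta_xT}+4M^2\tau\eta_x+\frac1{\eta_\alpha T}+\frac{n^2B^2}{2q}\tau\eta_\alpha+2K\epsilon. \tag{2}
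$$

*In particular, fix $L>0$ and take $\tau=\max\{1,\lfloor T^{1/8}\rfloor\}$, $\eta_x=T^{-5/8}/(5L)$ and $\eta_\alpha=T^{-9/16}$. Then*

$$
\operatorname{Gap}(\hat x_T,\hat\alpha_T)\le\frac{5LD^2}{2}T^{-3/8}+\Big(1+\frac{n^2B^2}{2q}\Big)T^{-7/16}+\frac{4M^2}{5L}T^{-1/2}+2K\epsilon
=\mathcal O(T^{-3/8}+\epsilon). \tag{3}
$$

The proof is in Appendix A.

The case $L=L_x^G$ is the convergence theorem of [1]. Nothing is lost in the constants. In the explicit bound that ends [1, Appendix C], the four corresponding coefficients are at least

$$
\frac{5LD^2}{2},\qquad 1+\frac{3n^2B^2}{2q},\qquad \frac{2\sqrt6\,M^2}{5L},\qquad \sqrt{2n}\,K .
$$

For $n\ge2$, the bound (3) is therefore no larger, term by term.

**Remark 1 (Sharpness of the Leading Term).** Take $\mathcal X=\Xi=[0,1]$, $\ell(x,\xi)=x$, $c(\zeta,\xi)=(\zeta-\xi)^2$ and $x^0=1$. All hypotheses of [1, Section 5] hold with $D=1$ and any $L_x^G>0$, and $F(x,\alpha)=x$. At iteration $t=s\tau+k$, every local model equals $\max\{1-t\eta_x,0\}$. If $\eta_xT\ge1$, then

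$$
\operatorname{Gap}(\hat x_T,\hat\alpha_T)=\frac1T\sum_{t=0}^{T-1}\max\{1-t\eta_x,0\}\ge\frac1T\int_0^{1/\eta_x}(1-t\eta_x)\,dt=\frac1{2\eta_xT}.
$$

So neither the exponent nor the coefficient of the first term of (3) can be improved for these step sizes.

**Remark 2 (Number of Communication Rounds).** With $\eta_x=\eta_\alpha=(\tau T)^{-1/2}$, the bound (2) is $\mathcal O(S^{-1/2}+\epsilon)$ for every $\tau$. For $\tau=T^b$ this gives the rate $T^{-(1-b)/2}$, whereas [1] obtains $T^{-(1/2-b)}$. The rate $T^{-3/8}$ thus needs only $T^{3/4}$ rounds instead of $T^{7/8}$, which matches the count stated for DRFA in [4]. The bound does not show that extra local steps help when $S$ is fixed.

**Remark 3 (Role of the Snapshot).** The proof uses only that $w$ lies in the set $\mathcal B_s$ of Lemma A.1. Theorem 1 therefore also holds with $w=x^s$, in which case the clients need not send snapshots.

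## 4 Conclusion

The convergence theorem for BiDRO-FedAvg follows from the usual projected gradient argument once each round is compared with its broadcast model. Local steps and inexact inner solutions then add only $\mathcal O(\tau\eta_x+\epsilon)$ to the gap. This recovers the guarantee of [1] under fewer hypotheses and with a sharp leading term.

## Appendix A. Proof of Theorem 1

We first compare the values arising in a round with values at $x^s$. We then bound the two updates and add the results.

### A.1 Auxiliary lemma

We use two elementary facts. First, each $\phi_i(\cdot,\zeta,\xi)$ is convex and $M$-Lipschitz on $\mathcal X$ by Assumption 1(ii). Maxima and averages preserve both properties, so $f_i(\cdot,\zeta)$ and $F(\cdot,\alpha)$ have them too.

Second, let $C$ be closed and convex, let $p\in C$ and $\eta>0$, and put $u^+=\mathrm{Proj}_C(u-\eta g)$. Projection is nonexpansive, so $\|u^+-p\|^2\le\|u-\eta g-p\|^2$. Expanding the square gives

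$$
\langle g,u-p\rangle\le\frac{\|u-p\|^2-\|u^+-p\|^2}{2\eta}+\frac\eta2\|g\|^2. \tag{A.1}
$$

**Lemma A.1 (Comparison with the Broadcast Model).** *Let $R:=(\tau-1)\eta_xM$ and $\mathcal B_s:=\{y\in\mathcal X:\|y-x^s\|\le R\}$. In round $s$, the points $y_r^k$ with $k<\tau$, the snapshot $w$ and the mean $\bar y^s$ all lie in $\mathcal B_s$. Moreover, if $y\in\mathcal B_s$ and $z$ is an $\epsilon$-approximate maximizer of $\phi_i(y,\zeta,\cdot)$, then*

$$
f_i(x^s,\zeta)-MR-K\epsilon\ \le\ \phi_i(y,\zeta,z)\ \le\ f_i(x^s,\zeta)+MR. \tag{A.2}
$$

*Proof.* Each run starts at $x^s\in\mathcal X$, and each step moves it by at most $\eta_xM$ because projection is nonexpansive. So $y_r^k\in\mathcal B_s$ for $k<\tau$. The convex set $\mathcal B_s$ then also contains the averages $w$ and $\bar y^s$.

Since $\phi_i(y,\zeta,\cdot)$ is $K$-Lipschitz, $f_i(y,\zeta)-K\epsilon\le\phi_i(y,\zeta,z)\le f_i(y,\zeta)$. Combining this with $|f_i(y,\zeta)-f_i(x^s,\zeta)|\le MR$ gives (A.2). ∎

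### A.2 Completion of the proof

Fix deterministic points $x\in\mathcal X$ and $\alpha\in\Delta_{n-1}$. Let $\mathbb E_s$ denote expectation given everything before round $s$. This conditioning fixes $x^s$ and $\alpha^s$.

**Model update.** Consider one local step $y\to y^+$ of round $s$, with client $i$, sample $\zeta$ and approximate maximizer $z$. Then

$$
\begin{aligned}
f_i(x^s,\zeta)-f_i(x,\zeta)-MR-K\epsilon
&\overset{\text{(a)}}{\le}\phi_i(y,\zeta,z)-\phi_i(x,\zeta,z)\\
&\overset{\text{(b)}}{\le}\langle\nabla_x\ell(y,z),\,y-x\rangle\\
&\overset{\text{(c)}}{\le}\frac{\|y-x\|^2-\|y^+-x\|^2}{2\eta_x}+\frac{\eta_xM^2}{2}.
\end{aligned}
$$

Here (a) uses (A.2) and $\phi_i(x,\zeta,z)\le f_i(x,\zeta)$. In (b), the transport costs cancel and $\ell(\cdot,z)$ is convex. Step (c) is (A.1).

Average this inequality over the $q\tau$ local steps of the round and apply $\mathbb E_s$. On the left, $x^s$ and $x$ are fixed, while $i\sim\alpha^s$ and, given $i$, $\zeta\sim\widehat{\mathbb P}_i$. The two $f_i$ terms therefore have means $F(x^s,\alpha^s)$ and $F(x,\alpha^s)$. On the right, the squared distances telescope along each run, and $\|x^{s+1}-x\|^2\le\frac1q\sum_r\|y_r^\tau-x\|^2$ by convexity. Hence

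$$
F(x^s,\alpha^s)-F(x,\alpha^s)\le\frac{\|x^s-x\|^2-\mathbb E_s\|x^{s+1}-x\|^2}{2\tau\eta_x}+\frac{\eta_xM^2}{2}+MR+K\epsilon. \tag{A.3}
$$

**Weight update.** Client $i$ belongs to $\mathcal U$ with probability $q/n$, and it then draws $\zeta_i'\sim\widehat{\mathbb P}_i$. Applying (A.2) at $y=w$ and taking expectations gives

$$
F_i(x^s)-MR-K\epsilon\ \le\ \mathbb E_sv_i\ \le\ F_i(x^s)+MR .
$$

Weight the lower bounds by $\alpha_i$ and the upper bounds by $\alpha_i^s$, and sum over $i$. This yields

$$
F(x^s,\alpha)-F(x^s,\alpha^s)\le\mathbb E_s\langle v,\alpha-\alpha^s\rangle+2MR+K\epsilon .
$$

The vector $v$ has at most $q$ nonzero entries, each of size at most $nB/q$, so $\|v\|^2\le n^2B^2/q$. By (A.1) with $g=-v$ and $\eta=\tau\eta_\alpha$,

$$
F(x^s,\alpha)-F(x^s,\alpha^s)\le\frac{\|\alpha^s-\alpha\|^2-\mathbb E_s\|\alpha^{s+1}-\alpha\|^2}{2\tau\eta_\alpha}+\frac{n^2B^2}{2q}\tau\eta_\alpha+2MR+K\epsilon. \tag{A.4}
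$$

**Summation.** The function $F(\cdot,\alpha)$ is convex and $M$-Lipschitz, $F(x,\cdot)$ is linear, and $\bar y^s\in\mathcal B_s$. Therefore

$$
F(\hat x_T,\alpha)-F(x,\hat\alpha_T)\le MR+\frac1S\sum_{s=0}^{S-1}\big[F(x^s,\alpha)-F(x,\alpha^s)\big].
$$

Each bracket is the sum of the left sides of (A.3) and (A.4). After taking expectations, the squared distances telescope over $s$. Using $S\tau=T$, $\|x^0-x\|^2\le D^2$ and $\|\alpha^0-\alpha\|^2\le2$, we obtain

$$
\mathbb E\big[F(\hat x_T,\alpha)-F(x,\hat\alpha_T)\big]\le\frac{D^2}{2\eta_xT}+\frac1{\eta_\alpha T}+\frac{n^2B^2}{2q}\tau\eta_\alpha+\frac{\eta_xM^2}{2}+4MR+2K\epsilon .
$$

Since $\frac12\eta_xM^2+4MR\le4M^2\tau\eta_x$, maximizing over $x$ and $\alpha$ proves (2). Substituting the stated step sizes and $\tau\le T^{1/8}$ gives (3). ∎

## References

[1] Y. Liu, Z. Li, P. You and A. Cherukuri. Communication-efficient distributionally robust federated averaging with multi-source data. arXiv:2611.20060, 2026.

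[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

[3] M. Mohri, G. Sivek and A. T. Suresh. Agnostic federated learning. *ICML*, 2019.

[4] Y. Deng, M. M. Kamani and M. Mahdavi. Distributionally robust federated averaging. *NeurIPS*, 2020. arXiv:2102.12660.

[5] A. Sinha, H. Namkoong and J. Duchi. Certifying some distributional robustness with principled adversarial training. *ICLR*, 2018.

[6] Y. Liu, Z. Li, P. You and A. Cherukuri. Distributionally robust federated learning with multi-source data. arXiv:2609.20501, 2026.

[7] H. Bai, J. Sun, S. Yang, B. Xue and L. Zhang. Communication-efficient agnostic federated learning via faster convergence and compression. arXiv:2609.36610, 2026.

[8] A. Nedić and D. P. Bertsekas. Incremental subgradient methods for nondifferentiable optimization. *SIAM Journal on Optimization*, 12(1):109–138, 2001.

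[9] S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020. arXiv:1910.06378.

[10] H. Rahimi and D. Kalogerias. FedeRage: Provably convergent agnostic federated learning under general client drift. arXiv:2609.21057, 2026.

[11] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[12] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19(4):1574–1609, 2009.

[13] T. Soma, K. Gatmiry, S. Gupta and S. Jegelka. Near-optimal algorithms for group distributionally robust optimization and beyond. arXiv:2212.13669.

[14] D. P. Bertsekas. *Convex Optimization Algorithms*. Athena Scientific, 2015.
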